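# THE MINIMAX EXPONENT OF ONE-BIT DATA FUSION WITH SENSOR MEMORY, TO WITHIN A CONSTANT NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far minimax robust sequential data fusion can be improved by letting the sensors remember their observations. Each sensor sends one bit per round, there is no feedback, and the number of sensors tends to infinity. The observations are i.i.d., with a law in one of two 2-alternating capacity classes whose least-favorable distributions are distinct and not mutually singular. Let $J_T$ be the minimax exponent of the error probability plus the expected number of rounds beyond $T$. Let $F_T^*$ be the same exponent for memoryless sensors that may send $k$ bits in round $k$. We prove that $F^*_{T-57}\le J_T\le F^*_{T+31}$ for every such pair of classes and every $T$. Thus, up to an absolute number of rounds, $T$ bits sent with memory are worth $1+2+\dots+T$ bits sent without it. It follows that the largest factor by which memory can raise the $T$-round exponent is $\Theta(2^T/T)$. For mutually absolutely continuous least-favorable pairs, we also obtain the long-run delay relative to centralized detection to within an absolute constant.

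## I. INTRODUCTION AND PROBLEM FORMULATION

Geraniotis and Chau [1] study a fusion center that repeatedly collects one bit from each of $K$ sensors, each bit being computed from fresh data. Building on Huber and Strassen [2] and Tsitsiklis [3], they design for large $K$ a common sensor threshold from the least-favorable pair of distributions. The reduction to that pair was developed further in [4]. The cost of memoryless quantization is now understood in the worst case: with $D$ levels, a Hellinger-type divergence $h$ can shrink by a factor of order $\max\{1,\ln(1/h)/D\}$ and no more ([5]–[7]).

Sensors with memory can do better. For a fixed number of sensors and vanishing error probabilities, they attain the centralized expected sample size to first order [8], and under further conditions to within a bounded term ([9], [10]). These results concern long horizons and a fixed pair of distributions. We know of no earlier result that gives the value of memory for every pair and every horizon, even for simple hypotheses.

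Such a result is given here, in terms of quantizers of a single observation. An observation made when $k$ bits remain can influence only those $k$ bits, and it must share them with all the other observations. We show that this sharing costs at most a constant number of rounds in total, and that joint encoding gains at most a constant number.

Let $\Omega$ be a Polish space. For $m=0,1$, let $v_m$ be a 2-alternating capacity with $v_m(\Omega)=1$, and let $\mathcal P_m$ be the set of probability measures $P\le v_m$. We use only the following property of these classes.

**Lemma 1 ([2]):** There are $\hat P_m\in\mathcal P_m$ and a version $\pi:\Omega\to[0,\infty]$ of $d\hat P_1/d\hat P_0$ such that, for all $P_m\in\mathcal P_m$ and all bounded nondecreasing $\phi$,

$$\int\phi(\pi)\,dP_0\le\int\phi(\pi)\,d\hat P_0,\qquad \int\phi(\pi)\,dP_1\ge\int\phi(\pi)\,d\hat P_1 .$$

The densities of $\hat P_0,\hat P_1$ with respect to $\nu=\hat P_0+\hat P_1$ are $f_0=1/(1+\pi)$ and $f_1=1-f_0$. Expectation under $\hat P_m$ is written $\hat E_m$. Two assumptions are in force throughout.

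**Assumption 1 (A1):** Under $H_m$, the observations $y_i(t)$ are i.i.d. over sensors $i$ and rounds $t$, with an unknown law $P_m\in\mathcal P_m$. The priors $p_0,p_1$ are positive.

**Assumption 2 (A2):** $\hat P_0$ and $\hat P_1$ are distinct and not mutually singular.

In round $t$, sensor $i$ sends one bit, which is a function of $y_i(1),\dots,y_i(t)$. We call such a rule a *causal encoder*. Different sensors may use different encoders and may randomize privately. They receive no feedback. The center stops after a random number $N_0$ of rounds and errs with probability $P_e$. The performance index is

$$J_T=-\lim_{K\to\infty}\frac1K\ln\ \inf\ \sup_{P_0,P_1}\Big\{\sum_{m=0}^1p_mE_m(N_0-T)^++P_e\Big\},\tag{1}$$

where the infimum is over all encoders and fusion rules. For $T=1$ the expression in braces is that of [1, eq. (19)].

For $0<s<1$ and a finite-valued statistic $U$, put

$$\rho_s(U)=\sum_u\hat P_0(U=u)^{1-s}\hat P_1(U=u)^s .$$

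Three exponents will be compared:

- $C(s)=-\ln\int f_0^{1-s}f_1^s\,d\nu$ belongs to one unquantized observation.
- $B_k(s)$ is the supremum of $-\ln\rho_s(U)$ over functions $U$ of one observation with at most $2^k$ values.
- $C_T(s)$ is the supremum of $-\ln\rho_s(U)$ over the outputs $U\in\{0,1\}^T$ of causal encoders.

Randomization raises neither supremum, because $\rho_s$ is jointly concave in the two laws. Both $B_k$ and $C_T$ are nondecreasing in their indices, and data processing gives $B_k\le C$ and $C_T\le TC$. Finally let

$$F_T(s)=\sum_{k=1}^TB_k(s),\qquad F_T^*=\sup_sF_T(s),\qquad C^*=\sup_sC(s),$$

with $F_T=0$ for $T\le0$. By (A2), $0<C^*<\infty$.

Section II reduces (1) to the least-favorable pair. Section III proves the main result, Proposition 2. Section IV derives the largest gain from memory and the delay relative to centralized detection.

## II. MINIMAX ROBUST FUSION WITH SENSOR MEMORY

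We will often use the identity

$$a^{1-s}b^s=\inf_{c\in\mathbb R}\big[(1-s)ae^{sc}+sbe^{-(1-s)c}\big],\qquad a,b\ge0,\tag{2}$$

where the infimum is attained at $c=\ln(b/a)$ if $a,b>0$.

A causal encoder need not be monotone in the likelihood ratios, so Lemma 1 does not apply to it directly. We therefore apply the monotonicity argument of [2] and [4] one round at a time.

**Lemma 2:** Let $\alpha,\beta:\{0,1\}^T\to[0,\infty)$ and $\epsilon>0$. For every deterministic causal encoder $U$ there is another, $U'$, with

$$\sup_{P_0}E_0\alpha(U')+\sup_{P_1}E_1\beta(U')\le\hat E_0\alpha(U)+\hat E_1\beta(U)+\epsilon .$$

**Proof:** We use induction on $T$, the case $T=0$ being trivial. A *plan* consists of a first bit and a causal encoder of $y(2),\dots,y(T)$. Let $(\hat a,\hat b)$ be the expectations of $\alpha$ under $\hat P_0$ and of $\beta$ under $\hat P_1$ for a plan. Let $(a,b)$ be the corresponding suprema over $\mathcal P_0$ and $\mathcal P_1$. For $0\le\lambda\le1$, the induction hypothesis applied to $\lambda\alpha$ and $(1-\lambda)\beta$ gives

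$$\inf_{\rm plans}[\lambda a+(1-\lambda)b]=\inf_{\rm plans}[\lambda\hat a+(1-\lambda)\hat b]=:\Phi(\lambda).$$

For each value of $y(1)$, the encoder $U$ follows some plan. Hence $\hat E_0\alpha(U)+\hat E_1\beta(U)\ge\int\Phi(f_0)\,d\nu$.

Choose finitely many plans whose points $(a,b)$ form an $\epsilon/2$-net of the bounded set of all such points. After observing $y(1)$, let $U'$ follow the first of these plans that minimizes $f_0a+f_1b$.

Suppose $(a,b)$ is selected at $f_0=\lambda$ and $(a',b')$ at $f_0=\lambda'<\lambda$. The affine function $x(a-a')+(1-x)(b-b')$ is nonnegative at $\lambda'$ and nonpositive at $\lambda$. Evaluating it at $1$ and $0$ gives $a\le a'$ and $b\ge b'$. So the selected $a$ is nondecreasing in $\pi$, and the selected $b$ is nonincreasing. By Lemma 1, the worst-case cost of $U'$ is at most

$$\int(f_0a+f_1b)\,d\nu\le\int\Phi(f_0)\,d\nu+\epsilon.\qquad∎$$

**Proposition 1:** Under (A1) and (A2), the limit (1) exists and $J_T=\sup_sC_T(s)$. It is approached by identical deterministic sensors and a center that always stops at round $T$.

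**Proof:** Let $J=\sup_sC_T(s)$ and $\epsilon>0$. By (2) and Lemma 2, there are $s$, an encoder $U$ and numbers $c(u)$ such that

$$a=\sup_{P_0}E_0e^{sc(U)},\qquad b=\sup_{P_1}E_1e^{-(1-s)c(U)}$$

satisfy $(1-s)a+sb\le e^{-J}+\epsilon$. Let every sensor use $U$, and decide $H_1$ when $\sum_ic(U_i)>K\ln(a/b)$. By Markov's inequality, both worst-case error probabilities are at most $(a^{1-s}b^s)^K\le(e^{-J}+\epsilon)^K$.

For the converse, take any scheme and let $P_m=\hat P_m$. Since $E_m(N_0-T)^+\ge P_m(N_0>T)$, the expression in braces in (1) is at least the error probability of the test that guesses whenever $N_0>T$. That test uses $K$ independent messages, each with $\rho_s\ge e^{-J}$ for all $s$. Its error probability is therefore at least $e^{-KJ-o(K)}$, uniformly over schemes (see the Appendix). ∎

**Remark 1:** For memoryless sensors, $\rho_s$, $a$ and $b$ factor over the rounds, and Lemma 2 holds for one round with any finite alphabet. The same proof then shows that memoryless one-bit sensors, as in [1], have exponent $TJ_1$. It also shows that memoryless sensors sending $k$ bits in round $k$ have exponent $F_T^*$.

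## III. THE EXPONENT OF CAUSAL ENCODERS

We fix $s$ and drop it from the notation. In Lemmas 3–6 we also assume that $\hat P_0$ and $\hat P_1$ are mutually absolutely continuous. This restriction is removed in the proof of Proposition 2.

### III.A An Equivalent Estimation Problem

Let $\xi=\ln\pi$, let $\xi_t$ be its value in round $t$, and put $S_T=\xi_1+\dots+\xi_T$. Let $\tilde E$ denote expectation when the observations are i.i.d. with density $e^Cf_0^{1-s}f_1^s$. Define

$$\Psi(x)=(1-s)e^{-sx}+se^{(1-s)x},\qquad g=\ln\Psi .$$

For a function $U$ of $T$ observations, (2) gives

$$\rho(U)=e^{-TC}\inf_{c(\cdot)}\tilde E\,\Psi(S_T-c(U)).\tag{3}$$

Thus the encoder must let the center estimate $S_T$ under the loss $\Psi$. For a finite codebook $\mathcal C\subset\mathbb R$, write $\Psi_{\mathcal C}(x)=\min_{c\in\mathcal C}\Psi(x-c)$. Then

$$e^{C-B_k}=\inf_{|\mathcal C|\le2^k}\tilde E\,\Psi_{\mathcal C}(\xi).\tag{4}$$

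Since $\tilde Ee^{-s\xi}=\tilde Ee^{(1-s)\xi}=e^C$, we have

$$\tilde E\,\Psi(x+\xi)=e^C\Psi(x).\tag{5}$$

The function $g$ is strictly convex, with minimum $g(0)=0$. Consequently

$$g(x-c)\le g(x)-g(c)\quad\text{whenever $c$ lies between $0$ and $x$}.\tag{6}$$

**Lemma 3:** $C-B_k\le(C+k+1)2^{1-k}$. If $C\ge1/18$, then $\sum_{k\ge1}(C-B_k)\le10C$.

**Proof:** Let $\Delta=(C+k)2^{1-k}$. Use the $2^k-1$ points at which $g$ equals one of $0,\Delta,\dots,(2^{k-1}-1)\Delta$, and round $\xi$ toward zero. By (6), $g(\xi-c)\le\Delta+(g(\xi)-C-k)^+$. By (4) and (5), $e^{C-B_k}\le e^\Delta(1+e^{-k})$, which gives the first claim.

If $C\ge1/18$, the terms with $k\ge10$ sum to at most $C\sum_{k\ge10}(18k+19)2^{1-k}=217C/256$. Each of the other nine terms is at most $C$. ∎

### III.B Lower Bound

Our encoder tracks $S_t$ with a precision that starts coarse and improves as the deadline approaches. If an increment is too large to be tracked, the encoder spends all its remaining bits on that increment and ignores all later ones. Tracking with an overflow flag is familiar from quantized control ([11], [12]). The schemes there resume tracking after an overflow. Ours never does, and this is what makes the exponents $B_k$ appear.

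**Lemma 4:** $C_T\ge F_{T-22}-35C$ for all $T$.

**Proof:** By monotonicity it suffices to prove $C_{7n}\ge F_{7n-16}-35C$ for $n\ge3$. Exchanging the hypotheses if necessary, assume $s\le1/2$. Then $g(x)\ge g(-|x|)$, because for $x\ge0$

$$\Psi(x)-\Psi(-x)=2s\sinh((1-s)x)-2(1-s)\sinh(sx)\ge0 .$$

Divide the rounds into blocks of seven, numbered $n,n-1,\dots,1$ in order of time. Let $a_j=7\cdot2^{j+1}C$, and define $w_j>0$ by $g(-w_j)=a_j/4$. Convexity gives

$$w_{j+1}\le2w_j,\qquad g(x)\le a_j\ \Rightarrow\ |x|\le4w_j .$$

For $j\ge3$, fix a codebook $\mathcal C_j$ with at most $2^{7j-16}$ points, and call an increment $\xi_t$ in block $j$ *large* if $g(\xi_t)>a_j$.

*The encoder.* The center keeps an estimate $\hat S$, initially zero. Let $r$ be the sum of the increments processed so far, minus $\hat S$. For $j=n,\dots,3$, the sensor proceeds as follows.

1. It processes the increments of block $j$ that precede the first large one, or all seven if none is large. Before this step $r\in[-w_{j+1},0]$, so now $r\in[-30w_j,28w_j]$.
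2. During block $j-1$ it sends the integer $\lceil r/w_j\rceil$ and a flag telling whether a large increment occurred. There are at most $59\cdot2\le2^7$ possibilities. The center adds that multiple of $w_j$ to $\hat S$, which leaves $r\in[-w_j,0]$.
3. If a large increment occurred, let $\xi_t$ be the first. The sensor chooses $c\in\mathcal C_j\cup\{g=a_j\}$ to minimize $\Psi(z)$, where $z=\xi_t-c$. It sends $c$ in $7j-15$ bits, and one more bit telling whether $r+z<-w_j$. This fills the remaining $j-2$ blocks. The center adds $c$ to $\hat S$ and, if the inequality holds, subtracts $w_j$. The procedure then ends.

*The loss.* If no large increment occurs, then finally $\Psi(r)\le e^{a_3/4}=e^{28C}$, and fourteen increments are ignored. By (5), the conditional expected loss is at most $e^{42C}$.

Suppose instead that the first large increment is $\xi_t$, in block $j$. After step 3, $S_t-\hat S$ lies in $[-w_j,z]$ or in $[z,0]$. Hence

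$$\Psi(S_t-\hat S)\le\max\{e^{a_j/4},\Psi(z)\}\le e^{a_j/4}\Psi(z).$$

Fewer than $7j$ increments follow, and $7jC\le a_j/4$. By (5), the expected loss given $\xi_1,\dots,\xi_t$ is at most $e^{a_j/2}\Psi(z)$.

The choice of $c$ gives $\Psi(z)\le\Psi_{\mathcal C_j}(\xi_t)$. By (6), it also gives $\Psi(z)\le e^{-a_j}\Psi(\xi_t)$. Therefore

$$e^{a_j/2}\Psi(z)-1\le\big(\Psi_{\mathcal C_j}(\xi_t)-1\big)+\big(e^{-a_j/2}-e^{-a_j}\big)\Psi(\xi_t).$$

The right side is nonnegative, so in taking expectations we may drop the condition that no earlier increment was large. Since $a_j/2=a_{j-1}$, the second terms telescope:

$$\sum_{j\ge3:\ a_j<g(\xi)}\big(e^{-a_{j-1}}-e^{-a_j}\big)\Psi(\xi)\le\big(1-e^{-g(\xi)}\big)\Psi(\xi)=\Psi(\xi)-1 .$$

Summing over the seven positions in each block, we obtain

$$\tilde E\,\Psi(S_{7n}-\hat S)-1\le(e^{42C}-1)+7(e^C-1)+7\sum_{j=3}^n\big(\tilde E\,\Psi_{\mathcal C_j}(\xi)-1\big).$$

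Now optimize the codebooks, and use (3), (4) and the inequality $\ln(1+\sum x_i)\le\sum\ln(1+x_i)$ for $x_i\ge0$. This gives

$$7nC-C_{7n}\le49C+7\sum_{j=3}^n(C-B_{7j-16}).$$

Hence $C_{7n}\ge7\sum_{j=3}^nB_{7j-16}-35C\ge F_{7n-16}-35C$. ∎

### III.C Upper Bound

The unquantized exponent $C$ may be far larger than $F_T$, so the upper bound cannot afford error terms of order $C$. We work with the functions

$$\gamma_c(a,b)=(1-s)a(1-e^{sc})+sb(1-e^{-(1-s)c}),$$

$$h(a,b)=(1-s)a+sb-a^{1-s}b^s=\sup_c\gamma_c(a,b).$$

Note that $1-\rho(U)=\sum_uh(\hat P_0(U=u),\hat P_1(U=u))$. For a codebook $\mathcal D$, put $\gamma_{\mathcal D}=\max_{c\in\mathcal D}\gamma_c(f_0,f_1)$. The quantizer that reports the maximizing $c$ shows that

$$\int\gamma_{\mathcal D}\,d\nu\le1-e^{-B_k}\quad\text{if }|\mathcal D|\le2^k.\tag{7}$$

The next lemma splits the contribution of a codeword between two independent observations. Inequality (8) in its proof is the one behind the basic composition theorem of differential privacy [13].

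**Lemma 5:** For $c\in\mathbb R$ and $0<\eta<1$ there is $c'\in\mathbb R$ such that, for all $a,b,a',b'\ge0$,

$$\gamma_c(aa',bb')\le\frac{\omega}{1-\eta}\,\gamma_{c'}(a,b)^++\frac{\max(a,b)}{\eta}\,h(a',b'),$$

where $\omega=b'$ if $b\ge a$, and $\omega=a'$ otherwise.

**Proof:** The case $c=0$ is trivial, and $c<0$ is symmetric to $c>0$. Let $c>0$ and $\tau=1-e^{-(1-s)c}\in(0,1)$. Then

$$\gamma_c(a,b)=s\tau\,(b-\lambda(\tau)a),\qquad\lambda(\tau)=\int_0^1(1-x\tau)^{-1/(1-s)}dx\ge1 .$$

The function $\lambda$ is a mixture of log-convex functions, so it is log-convex, and $\lambda(0)=1$. Hence $\lambda(\tau)\ge\lambda_1\lambda_2$, where $\lambda_1=\lambda((1-\eta)\tau)$ and $\lambda_2=\lambda(\eta\tau)$. Since $1-xy\le(1-x)^++(1-y)^+$ for $x,y\ge0$,

$$bb'-\lambda_1\lambda_2aa'\le b'(b-\lambda_1a)^++b(b'-\lambda_2a')^+.\tag{8}$$

Let $c'$ and $c''$ correspond to $(1-\eta)\tau$ and $\eta\tau$. Multiplying (8) by $s\tau$ gives

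$$\gamma_c(aa',bb')\le\frac{b'}{1-\eta}\gamma_{c'}(a,b)^++\frac b\eta\,\gamma_{c''}(a',b')^+ .$$

The first term vanishes unless $b>a$, and $\gamma_{c''}^+\le h$. ∎

**Lemma 6:** Let $T\ge1$ and $x=B_{T+20}+C_{T-1}$, where $C_0=0$. Then

$$e^{-C_T}\ge e^{-x}-2^{-T/3-4}\,x .$$

**Proof:** Put

$$G=1-e^{-B_{T+20}}>0,\quad W=1-e^{-C_{T-1}},\quad N=2^{T+18},\quad\eta=N^{-1/3},\quad M=\max(f_0,f_1).$$

Fix a deterministic causal encoder $U$. Let $a_y,b_y$ be its laws under $\hat P_0,\hat P_1$ given $y(1)=y$. Once $y$ is fixed, the first bit is constant and the others form a causal encoder with $T-1$ rounds. So $\sum_uh(a_y(u),b_y(u))\le W$.

With $c(u)$ the log-likelihood ratio of the message $u$, we have

$$1-\rho(U)=\int\Gamma\,d\nu,\qquad\Gamma(y)=\sum_u\gamma_{c(u)}\big(f_0(y)a_y(u),\,f_1(y)b_y(u)\big).$$

We bound $\Gamma$ in two ways. First, $\gamma_c\le h$ gives

$$\Gamma\le h(f_0,f_1)+f_0^{1-s}f_1^s\,W.\tag{9}$$

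Second, if $\mathcal D$ contains $0$ and all the points $c(u)'$ supplied by Lemma 5, then

$$\Gamma\le\frac{\gamma_{\mathcal D}}{1-\eta}+\frac{MW}{\eta}.\tag{10}$$

The ratio $\varphi=h(f_0,f_1)/M$ is a continuous function of $\xi$. It vanishes at $0$ and increases strictly with $|\xi|$ on each half-line. If $c$ lies between $0$ and $\xi$, then

$$\gamma_c(f_0,f_1)\ge\varphi(c)M.\tag{11}$$

Indeed, for $c>0$ the ratio $\gamma_c(f_0,f_1)/f_1=s\tau(1-\lambda(\tau)e^{-\xi})$ increases with $\xi$ and equals $\varphi(c)$ at $\xi=c$. The case $c<0$ is symmetric.

Let $\mathcal D$ consist of $0$, the points $c(u)'$, and all solutions of $\varphi(c)=i\eta G$ for $i=1,\dots,N$. Then $|\mathcal D|\le1+2^T+2N\le2^{T+20}$, so $\int\gamma_{\mathcal D}\,d\nu\le G$ by (7). The highest level is $N\eta G=G/\eta^2$. Let $A=\{\varphi\ge G/\eta^2\}$. By (11),

$$\gamma_{\mathcal D}\ge GM/\eta^2\ \text{ on }A,\qquad\gamma_{\mathcal D}\ge h(f_0,f_1)-\eta GM\ \text{ off }A .$$

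As $\gamma_{\mathcal D}\ge0$, the first inequality implies $\int_AM\,d\nu\le\eta^2$. Use (10) on $A$ and (9) off $A$. Since $\int M\,d\nu\le2$,

$$1-\rho(U)\le\frac G{1-\eta}+2\eta G+e^{-C}W+\eta W .$$

Because $e^{-C}\le1-G$ and $\eta\le1/2$, it follows that

$$\rho(U)\ge(1-G)(1-W)-4\eta(G+W)\ge e^{-x}-4\eta x .$$

Finally, $4\eta=2^{-T/3-4}$. ∎

### III.D The Main Result

**Proposition 2:** Under (A1) and (A2), for every $T\ge1$ and $0<s<1$,

$$F_{T-57}(s)\le C_T(s)\le F_{T+31}(s).\tag{12}$$

Consequently

$$F^*_{T-57}\le J_T\le F^*_{T+31}.\tag{13}$$

**Proof:** By Proposition 1, (13) follows from (12). To prove (12), replace $\hat P_m$ by $(1-\epsilon)\hat P_m+\epsilon\hat P_{1-m}$. The laws of a statistic of $T$ observations change by at most $T\epsilon$ in total variation. On a fixed alphabet $\rho_s$ is uniformly continuous, and here it is at least $e^{-TC}$. So $C_T$ and each $B_k$ converge as $\epsilon\to0$, and we may assume mutual absolute continuity.

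*Lower bound.* We remove the term $35C$ in Lemma 4 by quantizing the observations in advance. For $k=1,\dots,T$, use (4) to choose a $k$-bit minimum-loss quantizer with exponent at least $B_k-\epsilon>0$. Its cells can be taken to be intervals in $\xi$, because $e^{s\xi}\Psi(\xi-c)$ is affine in $e^\xi$. The common refinement $Y$ of these quantizers therefore has at most $1+\sum_{k\le T}(2^k-1)\le2^{T+1}$ cells.

Mark the exponents of the observation $Y$ with primes. Then $B_k'\ge B_k-\epsilon$ for $k\le T$, and $B_k'=C'$ for $k>T$. Lemma 4 applied to $Y$ gives

$$C_{T+57}\ge C'_{T+57}\ge F'_{T+35}-35C'=F'_T\ge F_T-T\epsilon .$$

Let $\epsilon\to0$.

*Upper bound.* If $C\ge1/18$, Lemma 3 gives $F_{T+10}\ge TC\ge C_T$.

Suppose $C<1/18$. In Lemma 6 we have $x\le TC\le T/18$, so $e^x\le2^{T/12}$. Hence

$$e^{-C_T}\ge e^{-x}(1-z),\qquad z=2^{-T/4-4}x\le1/2 .$$

Using $-\ln(1-z)\le2z$, we obtain

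$$C_T\le(1+2^{-T/4-3})(C_{T-1}+B_{T+20}).$$

Now $\sum_{i\ge k}2^{-i/4-3}\le2^{-k/4}$, so $\prod_{i\ge k}(1+2^{-i/4-3})\le1+2\cdot2^{-k/4}$. Also $2\sum_{k\ge1}2^{-k/4}<11$. Iterating the recursion gives

$$C_T\le\sum_{k=1}^T(1+2\cdot2^{-k/4})B_{k+20}\le F_{T+20}+11B_{T+20}\le F_{T+31}.\qquad∎$$

**Remark 2:** For a mutually absolutely continuous pair, $-s^{-1}\ln\rho_s(U)$ increases to the Kullback–Leibler divergence between the two laws of $U$ as $s\downarrow0$. The shifts in (12) do not depend on $s$, so (12) also holds for that divergence.

## IV. THE GAIN FROM MEMORY AND THE REMAINING DELAY

By Remark 1, memory multiplies the exponent by $J_T/(TJ_1)$. We first show that the largest value of this factor is $\Theta(2^T/T)$. The example that attains it is of the multiscale type used in [5] and [7]. The new part is that no pair of classes allows more.

**Proposition 3:** Under (A1) and (A2), $J_T\le2^{T+34}J_1$. For each $T\ge3$ there is a pair of $\epsilon$-contamination classes on $2^T$ points with $J_T\ge2^{T-8}J_1$.

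**Proof:** We claim that

$$B_k(s)\le2^{k+2}J_1.\tag{14}$$

Every set $A$ satisfies $h(\hat P_0(A),\hat P_1(A))\le1-e^{-B_1(s)}\le J_1$. Summing over the cells of a quantizer gives $1-e^{-B_k(s)}\le2^kJ_1$. This proves (14) when $2^kJ_1\le1/2$.

In the other case, note that both error probabilities of the test $\pi>1$ are at most $e^{-C^*}$. Taking $s=1/2$ gives $e^{-J_1}\le2e^{-C^*/2}$. Hence $B_k(s)\le C^*\le2J_1+2\ln2\le2^{k+2}J_1$. The upper bound now follows from (13) and (14).

For the example, let $n=2^{T-1}$ and $\Omega=\{\pm1,\dots,\pm n\}$. Put

$$\hat P_0(\pm j)=a4^j(1\mp2^{-j}),\qquad\hat P_1(\pm j)=a4^j(1\pm2^{-j}),$$

where $a<1/64$ is the normalizing constant. The ratio $\pi$ is largest at $+1$ and smallest at $-1$. So for $0<\epsilon<2a$, this pair is least favorable for the contamination classes $\{P\ge\hat P_0-\epsilon\delta_{+1}\}$ and $\{P\ge\hat P_1-\epsilon\delta_{-1}\}$.

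In $T$ rounds a sensor can send its first observation exactly. Thus

$$J_T\ge C^*\ge\sum_j2a4^j\big(1-\sqrt{1-4^{-j}}\big)\ge na .$$

A nontrivial binary quantizer has a cell whose probabilities are $\mu\mp d$ with $0<\mu\le1/2$. For this cell, $|d|\le\sum_j\min(a2^j,\mu2^{-j})\le4\sqrt{a\mu}$. Hence

$$1-\rho_{1/2}\le\frac{d^2}{\mu}+\frac{d^2}{1-\mu}\le32a,$$

and so $B_1(1/2)\le64a$. The function $-\ln\rho_s$ is nonnegative and concave in $s$, so it is at most twice its value at $1/2$. Therefore $J_1\le128a$, and $J_T\ge C^*\ge2^{T-8}J_1$. ∎

A center that sees all the observations has exponent $TC^*$. The quantity $T-J_T/C^*$ is thus the number of rounds lost by sending only one bit per round. When the least-favorable distributions are mutually absolutely continuous, $C(s)$ is strictly concave and tends to zero at both endpoints. It then has a unique maximizer $s^*$.

**Proposition 4:** Suppose (A1) and (A2) hold and $\hat P_0,\hat P_1$ are mutually absolutely continuous. Then

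$$D=\sum_{k\ge1}\Big(1-\frac{B_k(s^*)}{C^*}\Big)$$

is finite, and $T-J_T/C^*$ is nondecreasing in $T$ with a limit in $[D-31,\,D+57]$.

**Proof:** Finiteness follows from Lemma 3. Integrating (9) gives $C_T(s)\le C(s)+C_{T-1}(s)$, and hence $J_T\le J_{T-1}+C^*$. This proves monotonicity. By (13), it remains to show that $TC^*-F^*_T\to DC^*$.

Taking $s=s^*$ gives $TC^*-F_T^*\le DC^*$. Choose $s_T$ with $F_T(s_T)\ge F_T^*-1/T$. Then $T(C^*-C(s_T))\le DC^*+1$, so $s_T\to s^*$. Each $B_k$ is a supremum of concave functions with values in $[0,C^*]$, so it is locally Lipschitz on $(0,1)$. For fixed $n$ and $T\to\infty$,

$$TC^*-F_T(s_T)\ge\sum_{k\le n}\big(C^*-B_k(s_T)\big)\longrightarrow\sum_{k\le n}\big(C^*-B_k(s^*)\big).$$

Let $n\to\infty$. ∎

**Remark 3:** The delay $D$ has no absolute bound. In the example of Proposition 3 on $2^r$ points, (14) gives $B_k/C^*\le2^{k+10-r}$, and so $D\ge r-12$. Memoryless sensors lose $T(1-J_1/C^*)$ rounds, which grows linearly in $T$ unless $J_1=C^*$.

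## V. CONCLUSION

The least-favorable pair and identical sensors remain optimal for the exponent when the sensors have memory, but the exponent itself can be much larger. For i.i.d. observations without feedback, it equals the best value over $s$ of the sum of the $k$-bit quantization exponents for $k=1,\dots,T$, up to an absolute shift in $T$. This determines the order of the largest possible improvement on memoryless fusion. For mutually absolutely continuous pairs, it also determines the delay relative to centralized detection up to an absolute constant. The shifts 57 and 31 have not been optimized. The encoders depend on the horizon $T$, and feedback from the center is not covered.

## APPENDIX

We give the version of the tilting argument of [14] and [3] that is used in Proposition 1. It needs no regularity assumption.

Let $U_1,\dots,U_K$ be independent finite-valued messages with $\rho_s(U_i)\ge e^{-J}$ for all $s$. Then $\mu(s)=\sum_i\ln\rho_s(U_i)$ is convex, with values in $[-KJ,0]$. Fix $0<\eta<1/4$, and let $s$ minimize $\mu$ on $[\eta,1-\eta]$.

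Give each message the tilted law proportional to $\hat P_0(U_i=u)^{1-s}\hat P_1(U_i=u)^s$, and write $\bar E$ for the resulting expectation. The log-likelihood ratios $\ell_i$ are then independent, and $L=\sum_i\ell_i$ has mean $\mu'(s)$. Both $\bar Ee^{-s\ell_i}$ and $\bar Ee^{(1-s)\ell_i}$ are at most $e^J$, so $\bar Ee^{\eta|\ell_i|}\le2e^J$. Hence the variance of $L$ is at most $4Ke^J/\eta^2$.

Let $p=\min(p_0,p_1)$. By Chebyshev's inequality, every test satisfies

$$P_e\ge p\,e^{\mu(s)}\,\bar E\min\{e^{-sL},e^{(1-s)L}\}\ge\frac p2\exp\Big(-KJ-\max\{s\mu'(s),-(1-s)\mu'(s)\}-\frac{\sqrt{8Ke^J}}{\eta}\Big).$$

The maximum is zero unless $s=\eta$ and $\mu'(s)>0$, or $s=1-\eta$ and $\mu'(s)<0$. In these two cases convexity gives $|\mu'(s)|\le KJ/(1-2\eta)\le2KJ$, so the maximum is at most $2\eta KJ$. Letting $K\to\infty$ and then $\eta\to0$ gives $P_e\ge e^{-KJ-o(K)}$, uniformly over the messages.
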